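# A Short Convergence Proof for Asynchronous SGD with Double-pass Gradient Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Double Squeeze (A-DS) is a distributed stochastic gradient method that accepts stale gradients and compresses messages in both directions with error compensation. We give a short, self-contained proof of its nonconvex convergence bound, Theorem 4 of [Yan et al., 2021]. Working with root-mean-square norms reduces the analysis to one induction, one drift estimate and one completed square. For a constant learning rate we obtain the original inequality with all of its constants. For decreasing learning rates we show that the original inequality is false. We prove it for every non-increasing sequence after adding one term, which is bounded independently of the number of iterations and has the right order on our counterexample. For a fixed number of workers, the same argument raises the tolerated staleness over $K$ iterations from $O(K^{1/4})$ to $O(K^{1/2})$.

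## 1 INTRODUCTION

Consider the stochastic optimization problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\mathbb E_\xi[F(\mathbf x,\xi)],\tag{1}$$

where $f$ is smooth and possibly nonconvex. When a master and $N$ workers solve (1) together, they lose time both in transmitting gradients and in waiting for slow workers. A-DS [Yan et al., 2021] addresses both costs. Every message is compressed, and the master proceeds as soon as it holds $M$ gradients, each at most $T$ iterations old. The main theorem of that paper bounds a weighted average of $\mathbb E\|\nabla f(\mathbf x_k)\|^2$ and yields the rate $O(1/\sqrt{MK})$.

The original proof works with squared norms and estimates the delay error along each sample path. We instead take expectations first and use the triangle inequality in $L^2$. The compression errors then satisfy a linear invariant, and the worst delay is a maximum of deterministic numbers. Our contributions are as follows.

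- We give a short proof of the convergence bound (Theorem 4). Sections A.1–A.4 contain the whole argument, and no earlier convergence result is used.
- We identify two corrections that the original statement needs, and give a counterexample for each. Decreasing learning rates require an additional term. The common starting point of the workers, which the original pseudocode does not enforce for their first gradients, cannot be dropped.
- We obtain a second bound whose compression term does not grow with $T$ at a constant learning rate (Proposition 5).

**Notation.** We write $\mathbf x^*$ for a minimizer of $f$ and $\|\cdot\|$ for the Euclidean norm. For a random vector $\mathbf z$, its $L^2$ norm is
$$\|\mathbf z\|_{\mathbb E}=(\mathbb E\|\mathbf z\|^2)^{1/2}.$$
Sums over iterations include only indices $j\ge1$.

## 2 RELATED WORK

**Error feedback.** Error compensation was introduced in [Seide et al., 2014], and its double-pass form was analyzed in [Tang et al., 2019, Zheng et al., 2019]. Like [Yan et al., 2021], we apply smoothness along a virtual sequence. This technique comes from [Mania et al., 2017, Stich et al., 2018, Karimireddy et al., 2019]. Recursions for unsquared residual norms also have precedents, for example [Alistarh et al., 2018] and, for first moments, [Bai et al., 2026]. The residuals of idle workers are accounted for in the partial-participation analysis of [Li and Li, 2022].

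**Asynchronous training.** Absorbing delayed gradients through a learning-rate condition follows [Lian et al., 2015]. Common frameworks for delay and compression appear in [Stich and Karimireddy, 2019, Nadiradze et al., 2020]. Asynchronous federated learning with uplink error feedback is analyzed in [Yang et al., 2025]. These works give different bounds, and we know of no proof of the A-DS bound other than the original. Table 1 compares it with ours.

**Decreasing learning rates.** [Phuong and Phong, 2021] found that a bound in [Zheng et al., 2019] fails for decreasing learning rates. There the cause is a rescaling that inflates the residuals. A-DS does not rescale its residuals, and our counterexample has a different mechanism.

Table 1: The steps that differ between the two proofs.

| Step | [Yan et al., 2021] | This paper |
|---|---|---|
| Residuals | Young's inequality, enumeration of selection times, two unrolled geometric recursions | one linear invariant |
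| Delay | random maximizing worker, four-way pathwise split with cross terms | two-way split in $L^2$ over a fixed window |
| Inner product | splitting, Young's inequality, polarization | the same estimate as one identity |

## 3 ASYNCHRONOUS DOUBLE SQUEEZE

### 3.1 Local View of A-DS

All workers start at $\mathbf x_1$ and evaluate their first gradient there. A worker adds its stored residual to each new stochastic gradient, sends a compressed version of the sum, and stores the remainder. The master treats the average of $M$ messages in the same way and broadcasts the result. Workers apply the broadcasts in order.

### 3.2 Global View of A-DS

Let $S_k$ be the set of $M$ workers used at iteration $k$, and let $\tau_k^{(i)}\in\{0,\dots,k-1\}$ be their delays. The *common start* of Section 3.1 says that $\tau_k^{(i)}=k-1$ when worker $i$ is first selected.

As is implicit in the original analysis, the schedule $(S_k,\tau_k^{(i)})$ is fixed, or is independent of the other randomness and conditioned upon. All samples and compressor seeds are independent.

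**Algorithm 1** (A-DS, [Yan et al., 2021]). Choose $\gamma_1\ge\gamma_2\ge\dots\ge0$ with $\gamma_1>0$, and set $\delta_0=\delta_0^{(i)}=\mathbf 0$. For $k=1,2,\dots$:

1. Each worker $i\in S_k$ computes $\mathbf g_k^{(i)}=\nabla F(\mathbf x_{k-\tau_k^{(i)}},\xi_k^{(i)})$ and
$$\mathbf v_k^{(i)}=\delta_{k-1}^{(i)}+\mathbf g_k^{(i)},\qquad \widehat{\mathbf g}_k^{(i)}=Q_k^{(i)}[\mathbf v_k^{(i)}],\qquad \delta_k^{(i)}=\mathbf v_k^{(i)}-\widehat{\mathbf g}_k^{(i)}.$$
The other workers keep $\delta_k^{(i)}=\delta_{k-1}^{(i)}$.
2. The master computes
$$\mathbf v_k=\delta_{k-1}+\frac1M\sum_{i\in S_k}\widehat{\mathbf g}_k^{(i)},\qquad \widehat\Delta_k=Q_k[\mathbf v_k],\qquad \delta_k=\mathbf v_k-\widehat\Delta_k.$$
3. The model becomes $\mathbf x_{k+1}=\mathbf x_k-\gamma_k\widehat\Delta_k$.

Define the averaged stochastic gradient, its conditional mean, and the total residual by

$$\mathbf g_k=\frac1M\sum_{i\in S_k}\mathbf g_k^{(i)},\qquad \mathbf h_k=\frac1M\sum_{i\in S_k}\nabla f(\mathbf x_{k-\tau_k^{(i)}}),\qquad \mathbf e_k=\delta_k+\frac1M\sum_{i=1}^N\delta_k^{(i)}.\tag{2}$$

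**Lemma 1.** *The iterates satisfy*

$$\mathbf x_{k+1}=\mathbf x_k-\gamma_k\mathbf g_k+\gamma_k(\mathbf e_k-\mathbf e_{k-1}).\tag{3}$$

*Remark 1.* The sum defining $\mathbf e_k$ includes idle workers. Lemma 1 of [Yan et al., 2021] sums only over $S_k$, and the resulting identity can fail when $S_k\ne S_{k-1}$.

## 4 CONVERGENCE ANALYSIS

We state the assumptions, two lemmas and the convergence results. The proofs are in the supplementary materials.

### 4.1 Assumptions

These are the five assumptions of [Yan et al., 2021].

**Assumption 1.** $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla f(\mathbf x)\|\le G$ for all $\mathbf x$.

**Assumption 3.** Every delay satisfies $\tau_k^{(i)}\le T$, where $T\ge0$ is an integer.

**Assumption 4.** For all $\mathbf x$, $\ \mathbb E_\xi\nabla F(\mathbf x,\xi)=\nabla f(\mathbf x)$ and $\mathbb E_\xi\|\nabla F(\mathbf x,\xi)-\nabla f(\mathbf x)\|^2\le\sigma^2$.

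**Assumption 5.** For some $\alpha\in[0,1)$, every compressor satisfies $\mathbb E\|Q[\mathbf v]-\mathbf v\|^2\le\alpha^2\|\mathbf v\|^2$ for all $\mathbf v$. The workers' compressors also satisfy $\mathbb E\|Q[\mathbf v]\|^2\le\|\mathbf v\|^2$.

Given the first $k-1$ iterations, $\mathbf h_k$ is fixed and $\eta_k=\mathbf g_k-\mathbf h_k$ is an average of $M$ independent centered vectors. With $B^2=\sigma^2+G^2$, orthogonality therefore gives

$$\|\mathbf g_k^{(i)}\|_{\mathbb E}\le B,\qquad \|\mathbf g_k\|_{\mathbb E}^2\le\|\mathbf h_k\|_{\mathbb E}^2+\frac{\sigma^2}M,\qquad \Big\|\sum_{j=s}^{k-1}\gamma_j\eta_j\Big\|_{\mathbb E}^2\le\frac{\sigma^2}M\sum_{j=s}^{k-1}\gamma_j^2.\tag{4}$$

### 4.2 Preliminary Lemmas

We express our bounds through the original constant. For any $\beta>0$ with $\alpha^2(1+\beta)<1$, let

$$\widehat G^2=\alpha^2c(1+c)B^2,\qquad c=\frac{1+1/\beta}{1-\alpha^2(1+\beta)}.\tag{5}$$

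Equation (20) of [Yan et al., 2021] prints $\widehat G$ for this quantity, but the proof of their Lemma 3 shows that $\widehat G^2$ is meant. Put $\rho=\min\{N/M,\,T+1\}$ and $R=(1+\rho)\widehat G/\sqrt2$.

**Lemma 2** (Residuals). *Let $a=\alpha B/(1-\alpha)^2$ and $b=\alpha B/(1-\alpha)$. Then $\|\delta_k\|_{\mathbb E}\le a$ and $\|\delta_k^{(i)}\|_{\mathbb E}\le b$ for all $k$ and $i$. Moreover,*

$$a+nb\le(1+n)\widehat G/\sqrt2\quad\text{for all real }n\ge1,\tag{6}$$

$$\|\mathbf e_k\|_{\mathbb E}\le(1+\min\{k,\rho\})\widehat G/\sqrt2\le R.\tag{7}$$

For the next lemma, define

$$\Gamma_k=\sum_{j=k-T}^{k-1}\gamma_j^2,\qquad A_k=T\sum_{j=k-T}^{k-1}\gamma_j^2\|\mathbf h_j\|_{\mathbb E}^2+\Gamma_k\frac{\sigma^2}M,\qquad C_k=(2\gamma_k^2+8T\Gamma_k)\widehat G^2.\tag{8}$$

**Lemma 3** (Drift). *For $\max\{1,k-T\}\le s\le k$,*

$$\tfrac12\|\mathbf x_k-\mathbf x_s\|_{\mathbb E}^2+\gamma_k^2\|\mathbf e_{k-1}\|_{\mathbb E}^2\le2A_k+C_k.\tag{9}$$

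### 4.3 Convergence Guarantees

**Theorem 4.** *Run A-DS from a common start under Assumptions 1–5, and suppose that*

$$\frac{\gamma_k}4-\frac{L\gamma_k^2}2-2L^2T\gamma_k^2\sum_{l=1}^T\gamma_{k+l}\ge0\qquad(1\le k\le K).\tag{10}$$

*Then*

$$\begin{aligned}\frac{\sum_{k=1}^K\gamma_k\mathbb E\|\nabla f(\mathbf x_k)\|^2}{\sum_{k=1}^K\gamma_k}\le\frac2{\sum_{k=1}^K\gamma_k}\Bigg(&f(\mathbf x_1)-f(\mathbf x^*)+(\gamma_1-\gamma_K)GR\\&+\sum_{k=1}^K\Big(\frac{L\gamma_k^2}2+2\gamma_kL^2\Gamma_k\Big)\frac{\sigma^2}M\\&+\sum_{k=1}^K\big(2\gamma_k^3L^2+8\gamma_kL^2T\Gamma_k\big)\widehat G^2\Bigg).\end{aligned}\tag{11}$$

*Remark 2.* Condition (10) is condition (21) of [Yan et al., 2021]. Inequality (11) is their (22) with the single added term $(\gamma_1-\gamma_K)GR$. This term vanishes for a constant learning rate. Otherwise it enlarges the initial gap by at most $\gamma_1GR$, and Section 5.1 shows that it cannot be deleted.

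The same proof gives a variant that needs no common start.

**Proposition 5.** *Under Assumptions 1–5 and (10), for any schedule, (11) holds with $R=(1+N/M)\widehat G/\sqrt2$ and with its last sum replaced by $5L^2R^2\sum_{k=1}^K\gamma_k\gamma_{\max\{1,k-T\}}^2$.*

**Corollary 6.** *Run A-DS from a common start under Assumptions 1–5, with $T\ge1$, $\sigma>0$ and $\gamma_k\equiv\gamma=\sqrt{M/(KL\sigma^2)}$. Let $\kappa=\min\{2+8T^2,\ \tfrac52(1+N/M)^2\}$. If*

$$4LT\sigma^2+2ML\kappa\widehat G^2\le\sigma^3\sqrt{KL/M},\tag{12}$$

*then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\mathbf x_k)\|^2\le\big(2+2(f(\mathbf x_1)-f(\mathbf x^*))\big)\sqrt{\frac{L\sigma^2}{MK}}.$$

*Remark 3.* The first entry of $\kappa$ gives Corollary 5 of [Yan et al., 2021], which requires $T=O(K^{1/4})$. For fixed $N$ and $M$, the second entry allows $T=O(K^{1/2})$, matching the uncompressed result of [Lian et al., 2015].

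## 5 COUNTEREXAMPLES

Both examples have $d=1$, $T=0$ and $x_1=0$. For $0<G\le1$, take

$$f'(x)=\max\{-G,\min\{x,G\}\},\qquad F(x,\xi)=f(x)+\xi x,$$

where $\xi=\pm1$ with equal probability. The workers use $Q[v]=\min\{v,v/2\}$ and the master does not compress.

Assumptions 1–5 hold with $L=\sigma=1$ and $\alpha=1/2$, and (10) holds if $\gamma_1\le1/2$. For fixed $\beta$, the constant $\widehat G$ is bounded uniformly in $G$. Since $x_1$ is a minimizer, the original inequality asserts that

$$\sum_{k=1}^K\gamma_k\|f'(x_k)\|_{\mathbb E}^2\le\frac1M\sum_{k=1}^K\gamma_k^2+4\widehat G^2\sum_{k=1}^K\gamma_k^3.\tag{13}$$

### 5.1 Effect of a Decreasing Learning Rate

Let $N=M=128$ and $G=\gamma_1=\gamma$. Set $\gamma_k=1/(K-1)$ for $k\ge2$, and let $K\to\infty$ with $\gamma$ fixed. The point $x_2$ lies in $[-\gamma,\gamma]$ and has mean $\gamma/4$, so $\|f'(x_2)\|_{\mathbb E}\ge\gamma/4$.

The left side of (13) equals $U^2=\frac1{K-1}\sum_{k=2}^K\|f'(x_k)\|_{\mathbb E}^2$. Choose $2\le k\le K$ with $\|f'(x_k)\|_{\mathbb E}\le U$. By (3), (4), (7) and Cauchy–Schwarz,

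$$\|x_k-x_2\|_{\mathbb E}\le U+\frac1{\sqrt{K-1}}+\frac{2R}{K-1}.$$

Since $f'$ is 1-Lipschitz, $\gamma/4\le2U+o(1)$, and so $\liminf U^2\ge\gamma^2/64$. The right side of (13) tends to $\gamma^2/128+4\widehat G^2\gamma^3$. Hence (13) fails for small $\gamma$ and large $K$. The excess is of order $\gamma^2=\gamma_1G$, which is the order of the added term in (11).

### 5.2 Effect of Dropping the Common Start

Let $G=M=1$, $N=K$, $S_k=\{k\}$ and $\gamma_k\equiv\gamma\le1/2$. Each worker joins at the current iterate and is used once, so no residual is ever sent. By induction the iterates stay in $[-1,1]$, and $x_{k+1}$ equals $x_k-\gamma(x_k+1)/2$ or $x_k-\gamma(x_k-1)$ with equal probability. Therefore

$$\mathbb Ex_{k+1}=\mathbb Ex_k-\tfrac\gamma4(3\mathbb Ex_k-1),$$

and $\mathbb Ex_k\to1/3$. After division by $K\gamma$, the left side of (13) has lower limit at least $1/9$, while the right side is $\gamma+4\widehat G^2\gamma^2$. So (13) fails for small $\gamma$ and large $K$.

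## 6 CONCLUDING REMARK

In the $L^2$ norm, the convergence of A-DS follows from a linear invariant for the residuals, a drift estimate and a completed square. The bound of [Yan et al., 2021] holds with its original constants when the workers start together and the learning rate is constant. It can fail if either condition is dropped, and Theorem 4 and Proposition 5 give valid bounds in those cases.

# Supplementary Materials

## A THEORETICAL PROOF

### A.1 Proof of Lemma 1

Each residual changes by its node's input minus its output. In the weighted sum $\mathbf e_k$, the workers' outputs cancel the master's input. Hence $\mathbf e_k-\mathbf e_{k-1}=\mathbf g_k-\widehat\Delta_k$, which gives (3). ∎

### A.2 Proof of Lemma 2

The residuals start at zero. If their bounds hold at iteration $k-1$, then (4) and Assumption 5 give, for $i\in S_k$,

$$\|\widehat{\mathbf g}_k^{(i)}\|_{\mathbb E}\le\|\mathbf v_k^{(i)}\|_{\mathbb E}\le b+B,\qquad \|\delta_k^{(i)}\|_{\mathbb E}\le\alpha(b+B)=b,\qquad \|\delta_k\|_{\mathbb E}\le\alpha(a+b+B)=a.$$

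The other residuals do not change, so the induction is complete.

To compare with (5), note that $(1-\alpha)^2-1/c=(1-\alpha-\alpha\beta)^2/(1+\beta)\ge0$, so $a^2+b^2\le\widehat G^2$. Since $b\le a$, we have $a+nb\le\frac{1+n}2(a+b)$ for $n\ge1$, and (6) follows.

A worker's first gradient is evaluated at $\mathbf x_1$, so it is used by iteration $T+1$ or never. Thus at most $M\min\{k,\rho\}$ workers have been selected by iteration $k$, and the rest have zero residual. Now (7) follows from (6), the case $k=0$ being trivial. ∎

### A.3 Proof of Lemma 3

By (3), $\mathbf x_k-\mathbf x_s=\mathbf r-\mathbf p$, where

$$\mathbf p=\sum_{j=s}^{k-1}\gamma_j\mathbf g_j,\qquad \mathbf r=\sum_{j=s}^{k-1}\gamma_j(\mathbf e_j-\mathbf e_{j-1}).$$

Writing $\mathbf g_j=\mathbf h_j+\eta_j$ and using Cauchy–Schwarz and (4) gives $\|\mathbf p\|_{\mathbb E}^2\le2A_k$.

If $\|\mathbf z_j\|_{\mathbb E}\le Z$ for all $j$, summation by parts gives

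$$\Big\|\sum_{j=s}^{k-1}\gamma_j(\mathbf z_j-\mathbf z_{j-1})\Big\|_{\mathbb E}=\Big\|\gamma_k\mathbf z_{k-1}-\gamma_s\mathbf z_{s-1}+\sum_{j=s}^{k-1}(\gamma_j-\gamma_{j+1})\mathbf z_j\Big\|_{\mathbb E}\le2\gamma_sZ.\tag{14}$$

For $s<k$, the master's part of $\mathbf r$ therefore has norm at most $2\gamma_sa\le2\sqrt{\Gamma_k}\,a$. Only $M$ worker residuals change per iteration, so the workers' part has norm at most $2b\sum_{j=s}^{k-1}\gamma_j\le2\sqrt{T\Gamma_k}\,b$. By (6),

$$\|\mathbf r\|_{\mathbb E}^2\le2(1+\sqrt T)^2\Gamma_k\widehat G^2\le4(T+1)\Gamma_k\widehat G^2,$$

and this is trivial for $s=k$. Next, $t=\min\{T,k-1\}$ satisfies $t\gamma_k^2\le\Gamma_k$, so (7) gives

$$\gamma_k^2\|\mathbf e_{k-1}\|_{\mathbb E}^2\le\tfrac12(t+2)^2\gamma_k^2\widehat G^2\le\big(2\gamma_k^2+(2+T/2)\Gamma_k\big)\widehat G^2.$$

If $T\ne1$, use $\frac12\|\mathbf r-\mathbf p\|_{\mathbb E}^2\le\|\mathbf p\|_{\mathbb E}^2+\|\mathbf r\|_{\mathbb E}^2$. Then (9) follows because $4(T+1)+2+T/2\le8T$ for $T\ge2$, and $\Gamma_k=0$ for $T=0$.

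If $T=1$, then $\mathbf p$ has at most one term, so $\|\mathbf p\|_{\mathbb E}^2\le A_k$ by (4). Use $\frac12\|\mathbf r-\mathbf p\|_{\mathbb E}^2\le2\|\mathbf p\|_{\mathbb E}^2+\frac23\|\mathbf r\|_{\mathbb E}^2$ and $\frac{16}3+\frac52\le8$. ∎

### A.4 Proof of Theorem 4

Let $\mathbf y_k=\mathbf x_k-\gamma_k\mathbf e_{k-1}$ and $P_k=\mathbb E[f(\mathbf y_k)-f(\mathbf y_k-\gamma_k\mathbf g_k)]$. By (3),

$$\mathbf y_{k+1}=\mathbf y_k-\gamma_k\mathbf g_k+(\gamma_k-\gamma_{k+1})\mathbf e_k.$$

Since $\mathbf y_1=\mathbf x_1$, $f$ is $G$-Lipschitz and $\|\mathbf e_k\|_{\mathbb E}\le R$, telescoping gives

$$\sum_{k=1}^KP_k\le f(\mathbf x_1)-f(\mathbf x^*)+(\gamma_1-\gamma_K)GR.\tag{15}$$

Write $\mathbf u=\nabla f(\mathbf x_k)$ and $\mathbf w=\nabla f(\mathbf y_k)$. The first $k-1$ iterations determine $\mathbf w$, so smoothness and (4) give

$$P_k\ge\gamma_k\mathbb E\langle\mathbf w,\mathbf h_k\rangle-\frac{L\gamma_k^2}2\Big(\|\mathbf h_k\|_{\mathbb E}^2+\frac{\sigma^2}M\Big).$$

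Now complete the square:

$$\langle\mathbf w,\mathbf h_k\rangle=\tfrac12\|\mathbf u\|^2+\tfrac14\|\mathbf h_k\|^2+\|\mathbf u-\mathbf w-\tfrac12\mathbf h_k\|^2-\Big[\tfrac12\|\mathbf u-\mathbf h_k\|^2+\|\mathbf u-\mathbf w\|^2\Big].$$

We have $\|\mathbf u-\mathbf w\|_{\mathbb E}\le L\gamma_k\|\mathbf e_{k-1}\|_{\mathbb E}$. By the triangle inequality, $\|\mathbf u-\mathbf h_k\|_{\mathbb E}\le L\max_s\|\mathbf x_k-\mathbf x_s\|_{\mathbb E}$, with $s$ ranging as in Lemma 3. That lemma bounds the expectation of the bracket by $L^2(2A_k+C_k)$. Dropping the third square, we get

$$\frac{\gamma_k}2\mathbb E\|\nabla f(\mathbf x_k)\|^2\le P_k-\Big(\frac{\gamma_k}4-\frac{L\gamma_k^2}2\Big)\|\mathbf h_k\|_{\mathbb E}^2+\frac{L\gamma_k^2\sigma^2}{2M}+L^2\gamma_k(2A_k+C_k).$$

Sum over $k\le K$. The quantity $\|\mathbf h_j\|_{\mathbb E}^2$ occurs in $A_k$ only for $j<k\le j+T$, so its total coefficient is at most

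$$-\frac{\gamma_j}4+\frac{L\gamma_j^2}2+2L^2T\gamma_j^2\sum_{l=1}^T\gamma_{j+l},$$

which is nonpositive by (10). Drop these terms, apply (15), and divide by $\frac12\sum_k\gamma_k$ to obtain (11). ∎

### A.5 Proof of Proposition 5

The common start was used only to count workers in (7). For any schedule, (6) gives $\|\mathbf e_k\|_{\mathbb E}\le a+(N/M)b\le R$, with $R$ as in the proposition. Applying (14) to $\mathbf e_j$ itself gives $\|\mathbf r\|_{\mathbb E}\le2\gamma_sR$. The left side of (9) is then at most

$$\|\mathbf p\|_{\mathbb E}^2+\|\mathbf r\|_{\mathbb E}^2+\gamma_k^2R^2\le2A_k+5\gamma_{\max\{1,k-T\}}^2R^2.$$

Section A.4 applies unchanged with the last term in place of $C_k$. ∎

### A.6 Proof of Corollary 6

Condition (12) says that $\gamma(4LT\sigma^2+2ML\kappa\widehat G^2)\le\sigma^2$. In particular $4LT\gamma\le1$, which implies (10) because $T\ge1$. By the better of Theorem 4 and Proposition 5,

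$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\mathbf x_k)\|^2\le\frac{2(f(\mathbf x_1)-f(\mathbf x^*))}{\gamma K}+\frac{L\gamma}M\Big(\sigma^2+\gamma\big(4LT\sigma^2+2ML\kappa\widehat G^2\big)\Big).$$

The last term is at most $2L\gamma\sigma^2/M$. The claim follows from $1/(\gamma K)=L\gamma\sigma^2/M=\sqrt{L\sigma^2/(MK)}$. ∎
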